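# A Single Convex Contract for Chains of Strictly String-Stable Systems, and the Limits of Linear Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assume/guarantee contract verifies chains of every length at once if its guarantee re-establishes its own assumption. We study when such a contract exists for a stable, discrete-time, single-input single-output linear system with unit DC gain, the standard model of a vehicle in a platoon. Our contracts confine a sliding window of the signal, and of finitely many hidden signals, to a compact convex set, and they admit an open set of inputs. First, we construct a one-parameter contract of depth one with one hidden signal. Every strictly $H_\infty$ string-stable system satisfies it when the parameter is large. It yields peak bounds for heterogeneous networks with delays, saturations and noise. Second, for systems whose gain differs from one at every non-zero frequency, we show that this contract works whenever any contract in the class does. Third, we show that both the hidden signal and the nonlinearity are needed. If the contract is polyhedral, or has no hidden signals, then the transfer function in the delay variable must satisfy $|g(x)|\le g(|x|)$ on its disc of convergence. This excludes, at every depth, all systems whose slowest poles are all non-real.

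## I. Introduction

The appeal of contracts is that a component is verified once and then reused. A chain of identical components is the simplest test of this idea. If the guarantee of each component implies the assumption of the next, one local check covers every length. In this paper, we ask which linear components admit such a contract, and what form the contract must take.

### A. Background and Related Work

Sharf, Besselink and Johansson [1] adapt contract theory [3] to discrete-time control systems. Their linear time-invariant (LTI) contracts impose linear inequalities on a window of $m+1$ consecutive samples, and are verified by linear programming. Their case studies are a vehicle following a leader and a formation of agents following their neighbours. They propose quadratic and linear matrix inequality (LMI) contracts as future work. In [2], they verify compositions of given contracts at a cost linear in the number of components. Neither paper asks whether one contract can serve a chain of unbounded length. In program verification, the corresponding objects are called network invariants [4], and auxiliary variables are a known remedy for incomplete proof rules [5].

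The question is delicate because a follower reproduces constant velocities. Its gain is therefore at least one, which leaves no room for a small-gain argument. The string stability literature gives component-wise conditions in each signal norm [6]–[8]. Energy is not amplified if the $H_\infty$ norm equals one, and this is the usual design target. Safety concerns peaks, however, and peaks are not amplified only if the impulse response is non-negative. In every other case, multiplying peak gains gives a bound exponential in the length of the chain.

The closest earlier result is due to Thomée [9], who characterized the convolution operators whose powers are bounded in the maximum norm. His theorem shows that the exponential bound is often far too pessimistic. It rests on Fourier estimates for the whole chain. It does not give a finitely described invariant, and it does not cover nonlinear elements between the stages.

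The inequality $|g(x)|\le g(|x|)$ appears in the work of De Angelis on non-negative polynomial matrices and on positivity of powers [10], [11]; see also [12]. We also use three classical ideas: the link between Riccati inequalities and positive quadratic forms [13], energy estimates with slowly varying weights [14], and image representations of linear behaviours [15].

### B. Contributions

We consider stable scalar systems with unit DC gain. Contracts are given by compact convex window constraints and have non-empty interior (Section II). Our main object is the set of signals $d$ for which some positive hidden signal $h$ satisfies
$$|d(k)|^2+L\Big(h(k)+\frac1{h(k-1)}-2\Big)\le1\qquad\text{for all }k.$$
We call the contract that assumes and guarantees this property the *Riccati contract*. We prove the following.

- Every strictly string-stable system satisfies the Riccati contract once $L$ meets an explicit condition (Theorem 1). This gives peak bounds for perturbed networks of any size and topology (Theorem 2).
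- For finitely many such systems, any finite set of linear safety constraints that all chains satisfy with a common margin can be proved by one convex contract (Theorem 3).
- Suppose the gain differs from one at all non-zero frequencies. If any convex contract verifies all lengths, whatever its depth and number of hidden signals, then so does the Riccati contract (Theorem 4).
- Polyhedral contracts, even with hidden signals, require $|g(x)|\le g(|x|)$. So do all convex contracts without hidden signals (Theorem 5). A strict form of this inequality is sufficient under two non-degeneracy conditions (Proposition 1).

Thus bounded LTI contracts, and their direct quadratic and LMI extensions, fail for ordinary string-stable cruise controllers that the Riccati contract handles.

Section II gives the definitions. Section III develops the Riccati contract, Section IV proves the converse results, and Section V gives examples. The longest proof is in the appendix.

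*Notation.* Signals are sequences on $\mathbb Z$. They are bounded and scalar unless stated otherwise. The symbol $x$ denotes both a complex variable and the delay $(xd)(k)=d(k-1)$. A series $f=\sum f_sx^s$ acts by convolution, and $\|f\|_1=\sum|f_s|$. Inequalities between vectors or signals hold entry-wise, and "positive" means that every entry is strictly positive. Constants are identified with constant signals.

## II. Background

### A. Followers

**Definition 1.** A *follower* is a real rational function $g(x)=\sum_{s\ge0}g_sx^s$ with radius of convergence $R\in(1,\infty]$ and with $g(1)=1$.

For a stable realization, $g(x)=D+xC(I-xA)^{-1}B$. If the realization is minimal, $1/R$ is the spectral radius of $A$.

**Definition 2.** A follower is *strictly string stable*, with margin $c>0$, if
$$1-|g(x)|^2\ge c\,|1-x|^2\qquad\text{for all }|x|=1.\tag{1}$$

Equivalently, the magnitude plot is below one at all non-zero frequencies and has a negative second derivative at frequency zero.

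### B. Chain Contracts

**Definition 3.** A *window set* of depth $m$ with $n_h$ hidden signals is a set of the form
$$\mathcal D=\big\{d:\ \exists\, h:\mathbb Z\to\mathbb R^{n_h}\text{ such that }z=(d,h)\text{ satisfies }(z(k),\dots,z(k-m))\in K\ \ \forall k\big\},$$
where $K$ is compact and convex. We call $z$ a *lift* of $d$. The set is *polyhedral* if $K$ is a polytope, and *explicit* if $n_h=0$.

Hidden signals can represent the states and outputs of stable filters, including the follower itself, since these are the unique bounded solutions of linear difference equations.

**Definition 4.** A *chain contract* for $g$ is a window set $\mathcal D$ with non-empty interior in $\ell_\infty$ such that $g\mathcal D\subseteq\mathcal D$.

The contract assumes $d\in\mathcal D$ and guarantees $y\in\mathcal D$. The interior condition excludes trivial choices such as a set of constants.

**Remark 1.** Suppose $g$ satisfies a contract $(\mathcal D,\Omega)$ whose guarantee relates $y$ to $d$ and implies the assumption $y\in\mathcal D$ of the next stage. Then $g\mathcal D\subseteq\mathcal D$, so relational guarantees are covered. One-sided time, as in [1], is covered too when the initial states are bounded: start the system at time $-n$ and let $n\to\infty$. The assumptions of [1] on a scalar input, with bounded windows, are the explicit polyhedral window sets.

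Let $K_0=\{\zeta:(\zeta,\dots,\zeta)\in K\}$.

**Lemma 1.** Let $\mathcal D$ be a non-empty window set.

1. Both $\mathcal D$ and its set of lifts are convex, shift-invariant and compact under pointwise convergence.
2. Any limit of time averages of lifts, over intervals whose lengths tend to infinity, lies in $K_0$.
3. Every $T$-periodic $d\in\mathcal D$ has a $T$-periodic lift.
4. If $\mathcal D$ has an interior point, then it has a constant interior point.

*Proof.* The first claim is immediate. For the second, the averaged windows lie in $K$, and their $m+1$ entries differ only by vanishing boundary terms. For the third, average a lift over shifts by multiples of $T$ and pass to a limit. For the fourth, suppose $\mathcal D$ contains the closed $\epsilon$-ball around $d$. It then contains that ball around every average of shifts of $d$, and around every pointwise limit of such averages. One of these limits is constant. ∎

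## III. Verification using the Riccati Contract

Up to and including Theorem 2, the signal $d$ may be vector-valued. In that case $|\cdot|$ is the Euclidean norm and $g$ acts on each coordinate.

### A. The Contract

**Definition 5.** Given $L>0$, let $\theta>1$ solve $\theta+\theta^{-1}-2=1/L$. The set $\mathcal R_L$ consists of the signals $d$ for which some $h:\mathbb Z\to[\theta^{-1},\theta]$ satisfies
$$|d(k)|^2+L\Big(h(k)+\frac1{h(k-1)}-2\Big)\le1\qquad\text{for all }k.\tag{2}$$

For scalar $d$, this is a window set of depth one, and (2) is the LMI
$$\begin{bmatrix}1+2L-Lh(k)&d(k)&\sqrt L\\ d(k)&1&0\\ \sqrt L&0&h(k-1)\end{bmatrix}\succeq0 .$$
Taking $h\equiv1$, and using $1+L(2-2\theta^{-1})=\sqrt{1+4L}$, we get
$$\{\|d\|_\infty\le1\}\subseteq\mathcal R_L\subseteq\{\|d\|_\infty\le(1+4L)^{1/4}\}.\tag{3}$$

We need a dual description of $\mathcal R_L$. For $\phi\in\ell_2$, put
$$E(\phi)=\sum_k\phi_k^2+L\sum_k(\phi_{k+1}-\phi_k)^2 .$$
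Call $\phi\in\ell_2$ *slow* if it is positive and $\phi_{k+1}/\phi_k\in[\theta^{-1},\theta]$ for all $k$.

**Lemma 2.** If $d\in\mathcal R_L$, then
$$\sum_k\phi_k^2|d(k)|^2\le E(\phi)\tag{4}$$
for all $\phi\in\ell_2$. Conversely, if (4) holds for all slow $\phi$, then $d\in\mathcal R_L$.

*Proof.* Multiply (2) by $\phi_k^2$, sum over $k$, and use $h(k)\phi_k^2+\phi_{k+1}^2/h(k)\ge2\phi_k\phi_{k+1}$. This gives (4).

For the converse, fix $n$. For $t\in[0,1]$, set $h(-n-1)=\theta$ and
$$h(k)=\theta+\theta^{-1}-\frac{t|d(k)|^2}{L}-\frac1{h(k-1)},\qquad |k|\le n .$$
At $t=0$ all values equal $\theta$. As long as they stay at least $\theta^{-1}$, they are continuous in $t$ and at most $\theta$.

Suppose one of them first reaches $\theta^{-1}$ at some $t<1$. By the recursion, all later values are at most $\theta^{-1}$, and hence equal to it. Extend $h$ by $\theta$ to the left and by $\theta^{-1}$ to the right, and define a slow $\phi$ by $\phi_0=1$ and $\phi_{k+1}=h(k)\phi_k$. The computation above now holds with equality and gives
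$$t\sum_{|k|\le n}\phi_k^2|d(k)|^2=E(\phi)>0,$$
contradicting (4). So at $t=1$ we obtain a solution of (2) on $[-n,n]$ with values in $[\theta^{-1},\theta]$. A pointwise limit as $n\to\infty$ completes the proof. ∎

### B. Satisfaction

**Theorem 1.** Let $g$ be a strictly string-stable follower with margin $c$. Suppose that $\theta^2<R$ and
$$\delta:=\sum_s|g_s|(\theta^{2s}-1)<1,\qquad \sum_{s<t}|g_sg_t|(t-s)^2\epsilon_t\le c,\quad\text{where }\ \epsilon_t=\frac{\theta^{2t}}{1-\delta}-1.\tag{5}$$
Then $g\mathcal R_L\subseteq\mathcal R_L$. These conditions hold for all sufficiently large $L$. One threshold serves any family of followers with a common margin and a common bound $|g_s|\le B\beta^s$, $\beta<1$.

If the $g_s$ were non-negative, the theorem would follow from Jensen's inequality. The next lemma replaces that inequality. It says that a "variance" formed with the signed weights $g_s$ becomes non-negative after summation against a slow weight.

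**Lemma 3.** Assume (1) and (5). Let $\phi$ be slow and let $\xi$ be bounded. Suppose the numbers $W_k(s,t)$ satisfy
$$\Big|\frac{W_k(s,t)}{\phi_{k+i}\phi_{k+j}}-1\Big|\le\epsilon_t\qquad\text{whenever }0\le s\le i\le j<t.$$
Then $\displaystyle\sum_k\sum_{s<t}g_sg_t\,W_k(s,t)\,|\xi_{k+t}-\xi_{k+s}|^2\ge0$.

*Proof.* Put $\eta_k=\phi_k(\xi_{k+1}-\xi_k)$, so that $\eta\in\ell_2$. The sum equals
$$\sum_k\sum_{s<t}g_sg_t\sum_{s\le i,j<t}\frac{W_k(s,t)}{\phi_{k+i}\phi_{k+j}}\;\eta_{k+i}^\top\eta_{k+j}.$$
By Cauchy–Schwarz and (5), replacing each fraction by one changes the sum by at most $c\|\eta\|_2^2$. The result is a shift-invariant quadratic form in $\eta$, whose symbol on the unit circle is
$$\sum_{s<t}g_sg_t\frac{|x^t-x^s|^2}{|1-x|^2}=\frac{1-|g(x)|^2}{|1-x|^2}\ge c .$$
By Parseval's identity, this form is at least $c\|\eta\|_2^2$. ∎

*Proof of Theorem 1.* Let $d\in\mathcal R_L$ and let $\phi$ be slow. Define
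$$\rho_k=\sum_sg_s\phi_{k+s}^2,\qquad \mu_k=\sum_sg_s\phi_{k+s}\phi_{k+s+1}.$$
Both $\rho_k/\phi_k^2$ and $\mu_k/(\phi_k\phi_{k+1})$ lie in $[1-\delta,1+\delta]$. In particular, $\psi=\sqrt\rho\in\ell_2$ is well defined. We claim that
$$\sum_k\phi_k^2|(gd)(k)|^2\le\sum_k\psi_k^2|d(k)|^2\le E(\psi)\le E(\phi).\tag{6}$$
By Lemma 2, this implies $gd\in\mathcal R_L$. The middle inequality is (4).

For the first inequality, $g(1)=1$ gives
$$\sum_sg_s|d(k-s)|^2-|(gd)(k)|^2=\sum_{s<t}g_sg_t|d(k-s)-d(k-t)|^2 .$$
Multiply by $\phi_k^2$ and sum over $k$. After reversing time in both $\phi$ and $d$, Lemma 3 applies with $W_k(s,t)=\phi_k^2$, since the relevant ratios lie in $[\theta^{-2t},\theta^{2t}]$.

For the last inequality, put $\xi_k=\phi_{k+1}/\phi_k$. Lagrange's identity gives
$$\rho_k\rho_{k+1}-\mu_k^2=\sum_{s<t}g_sg_t\,\phi_{k+s}^2\phi_{k+t}^2(\xi_{k+t}-\xi_{k+s})^2 .$$
Hence $2\sum_k(\psi_k\psi_{k+1}-\mu_k)$ is the sum in Lemma 3 with
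$$W_k(s,t)=\frac{2\phi_{k+s}^2\phi_{k+t}^2}{\psi_k\psi_{k+1}+\mu_k}.$$
For $s\le i\le j<t$, the product
$$\frac{\phi_{k+s}}{\phi_k}\cdot\frac{\phi_{k+t}}{\phi_{k+1}}\cdot\frac{\phi_{k+s}}{\phi_{k+i}}\cdot\frac{\phi_{k+t}}{\phi_{k+j}}$$
lies in $[\theta^{-2t},\theta^{2t}]$. Thus $W_k(s,t)/(\phi_{k+i}\phi_{k+j})$ lies between $\theta^{-2t}/(1+\delta)$ and $\theta^{2t}/(1-\delta)$, and the lemma applies. We obtain
$$\sum_k\psi_k\psi_{k+1}\ge\sum_k\mu_k=\sum_k\phi_k\phi_{k+1}.$$
Since also $\sum\psi_k^2=\sum\phi_k^2$, we have $E(\psi)\le E(\phi)$.

Finally, $\theta\to1$ as $L\to\infty$. Both sums in (5) then tend to zero by dominated convergence, uniformly under a bound $|g_s|\le B\beta^s$. ∎

### C. Perturbed Networks and Safety Specifications

Consider a leader signal $y_0$ and a network
$$y_i=g^{(i)}u_i+e_i,\qquad u_i(k)=\sum_{j=0}^NP_{ij}\,\varphi_{ij}\big(k,y_j(k-\tau_{ij})\big),\qquad i=1,\dots,N,\tag{7}$$
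in which all signals vanish for $k<0$. The weights $P_{ij}$ and the integer delays $\tau_{ij}$ are non-negative, and cycles are allowed. The maps $\varphi_{ij}$ satisfy $|\varphi_{ij}(k,v)|\le|v|$ and are otherwise arbitrary. They may be saturations, dead zones, samples replaced by zero, or time-varying rotations. The signal $e_i$ collects the response of agent $i$ to its noise and its initial state.

**Theorem 2.** Suppose each $g^{(i)}$ satisfies the hypotheses of Theorem 1 for the same $L$, and that $g^{(i)}(0)=0$. Let $\gamma_0,\dots,\gamma_N\ge0$ satisfy
$$\gamma_0\ge\|y_0\|_\infty,\qquad \gamma_i\ge\sum_{j=0}^NP_{ij}\gamma_j+\|e_i\|_\infty\quad(i\ge1).$$
Then $y_i\in\gamma_i\mathcal R_L$, and hence $\|y_i\|_\infty\le(1+4L)^{1/4}\gamma_i$, for every $i$.

So, up to one factor that does not depend on the network, the agents can be treated as if their impulse responses were non-negative. If $e_i=0$ and the row sums of $P$ are at most one, we may take $\gamma_i=\gamma_0$ throughout.

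*Proof.* The set $\mathcal R_L$ is convex and shift-invariant, and it contains the unit ball. By (2), it is preserved when the magnitude of a signal is reduced pointwise. Together with Theorem 1, this shows that the right-hand side of (7) maps $\prod_i\gamma_i\mathcal R_L$ into itself. Iterate this map from zero. As $g^{(i)}(0)=0$, the $n$-th iterate agrees with the solution for $k<n$. The claim follows because $\mathcal R_L$ is closed under pointwise limits. ∎

For linear chains, the factor $(1+4L)^{1/4}$ need not cause any conservatism. Let $f_1,\dots,f_J$ be stable rational filters, and consider the specification
$$\mathcal S=\{d:\ f_jd\le b_j,\ j=1,\dots,J\}.$$
Bounds on velocity, acceleration and headway error have this form.

**Theorem 3 (Completeness).** Let $\mathcal G$ be a finite set of strictly string-stable followers, and let $\mathcal D_0$ be a non-empty window set. Suppose there is $\epsilon>0$ such that $f_jGd\le b_j-\epsilon$ for all $j$, all $d\in\mathcal D_0$, and all finite products $G$ of members of $\mathcal G$, including $G=1$. Then there is a set $\mathcal D$ with $\mathcal D_0\subseteq\mathcal D\subseteq\mathcal S$ that is a chain contract for every member of $\mathcal G$.

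*Proof.* Choose one $L$ for all of $\mathcal G$. By (3), every product satisfies $\|G\|_1\le(1+4L)^{1/4}$. We may therefore add a small ball to $\mathcal D_0$, and add a large bound on $|d|$ to $\mathcal S$, while keeping a positive margin.

Let $G$ have $n$ factors. By (1) and Parseval's identity, $\|(1-x)G\|_2=O(n^{-3/4})$. By Cauchy's estimates, the coefficients of $G$ beyond some index $Cn$ have exponentially small total mass. Cauchy–Schwarz then gives
$$\|(1-x)G\|_1=O(n^{-1/4}).\tag{8}$$

Let $[b-a,b+a]$ be the set of constants in $\mathcal D_0$, and define
$$\mathcal E_\eta=\{d:\ d-b\in(a+2\eta)\mathcal R_L,\ \ (1-x)d\in\eta\mathcal R_L\}.$$
Each member of $\mathcal G$ maps $\mathcal E_\eta$ into itself. As $\eta\to0$, every pointwise limit of elements of $\mathcal E_\eta$ is a constant. This constant lies in $[b-a,b+a]$, because (4) forces constants in $\mathcal R_L$ to have magnitude at most one. It therefore satisfies the specification with a margin. By compactness and shift-invariance, we can fix $\eta>0$ with $\mathcal E_\eta\subseteq\mathcal S$.

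By Lemma 1, a long enough moving average $A$ satisfies $|Ad-b|\le a+\eta$ for all $d\in\mathcal D_0$. Write
$$Gd-b=G(Ad-b)+G(1-A)d .$$
Since $1-x$ divides $1-A$, estimate (8) gives an $n\ge1$ such that $G\mathcal D_0\subseteq\mathcal E_\eta$ for all products of $n$ factors.

Let $\mathcal D$ consist of those $d$ with $Gd\in\mathcal S$ for products of fewer than $n$ factors, and $Gd\in\mathcal E_\eta$ for products of exactly $n$ factors. Taking the filtered signals as hidden signals shows that $\mathcal D$ is a window set. It lies between $\mathcal D_0$ and $\mathcal S$, so it has non-empty interior. It is invariant because $\mathcal E_\eta$ is invariant and contained in $\mathcal S$. ∎

## IV. Limits of Contract-based Verification

### A. General Convex Contracts

We first show that, under a mild condition, greater depth and more hidden signals cover no further systems.

**Theorem 4 (Universality).** Let $g$ be a follower with $|g(x)|\neq1$ for all $x\ne1$ on the unit circle. The following are equivalent:

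1. $g$ has a chain contract.
2. $g$ is strictly string stable.
3. $\mathcal R_L$ is a chain contract for $g$ for all sufficiently large $L$.

We begin by separating the equality constraints of a window set from its inequalities. Let $F$ be the smallest face of $K$ containing all constant windows in $K$. Some constant window lies in the relative interior of $F$ [16, Theorems 18.1 and 18.2]. As $g(1)=1$, we may translate by this constant and assume that it is zero.

**Lemma 4.** There is a polynomial matrix $M$ with a polynomial left inverse such that:

1. Every signal $Mw$ has all its windows in $\operatorname{span}F$.
2. For all large primes $T$, every $T$-periodic lift has its windows in $F$ and equals $\zeta+Mw$. Here $\zeta\in K_0$, and $w$ is $T$-periodic, has zero mean, and is bounded independently of $T$.

*Proof.* The condition that all windows of $z$ lie in $\operatorname{span}F$ reads $Hz=0$ for a polynomial matrix $H$. The Smith form gives a left-invertible polynomial basis $M$ for the kernel of $H$, with $\ker H(x)=\operatorname{Im}M(x)$ outside a finite set. For large primes $T$, this set contains no $T$-th root of unity other than $1$.

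Let $z$ be a $T$-periodic lift with mean $\zeta$. Its mean window is constant and so lies in the face $F$. Hence all its windows lie in $F$. Thus $H(z-\zeta)=0$, and comparing Fourier coefficients gives $z-\zeta=Mw$. The left inverse bounds $w$. ∎

*Proof of Theorem 4.* Theorem 1 and (3) give $2\Rightarrow3$, and $3\Rightarrow1$ is trivial. Let $\mathcal D$ be a chain contract. The set $\mathcal D-\mathcal D$ is bounded and invariant, and it contains all small sinusoids. Hence $|g(x)|\le1$ on the unit circle, and by hypothesis the inequality is strict for $x\ne1$. We can therefore write
$$\log g(e^{-s})=-\mu s+\gamma s^\nu+O(s^{\nu+1}),\qquad \nu\ge2,\quad\mu,\gamma\in\mathbb R,\quad\gamma\ne0 .$$
If $\nu=2$, then $\gamma>0$ and (1) follows. Suppose that $\nu\ge3$. We show that slow waves can then be amplified beyond the largest amplitude that $K$ allows.

Let $f(\vartheta)=\cos\vartheta+\frac12\operatorname{sgn}(\gamma)\sin^\nu\vartheta\cos^{\nu+1}\vartheta$. Then
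$$|f|\le1=f(0),\qquad f(\vartheta+\pi)=-f(\vartheta),\qquad \gamma f^{(\nu)}(0)>0 .$$
Fix a small $\tau>0$. The trigonometric polynomial $\hat f=\exp(\tau\gamma\,\partial_\vartheta^\nu)f$ then satisfies $\hat f(0)=-\hat f(\pi)=\kappa$ for some $\kappa>1$. With $\mathrm e_1^\top$ selecting the visible coordinate, define
$$\Delta=\max\{\mathrm e_1^\top p:\ p\in\operatorname{Im}M(1),\ \ \zeta\pm p\in K_0\text{ for some }\zeta\}.$$

Let $T$ run through large primes, and put $\omega=2\pi/T$. We claim the following. If $\mathcal D$ contains signals $d_T(k)=f_T(\omega k)$, where the $f_T$ are trigonometric polynomials of bounded degree converging to $b+af$, then $\Delta\ge\kappa a$.

To see this, take $N=\lfloor\tau\omega^{-\nu}\rfloor$. Applying the expansion of $\log g$ to each harmonic gives, uniformly in $k$,
$$(g^Nd_T)(k)=b+a\hat f\big(\omega(k-N\mu)\big)+o(1).$$
Take a periodic lift of $g^Nd_T\in\mathcal D$. Average it over intervals of length about $\sqrt T$ centred at $N\mu$ and at $N\mu+T/2$. Along a subsequence, these averages converge to points $\zeta^\pm\in K_0$ with $\mathrm e_1^\top\zeta^\pm=b\pm\kappa a$. By Lemma 4, $\zeta^+-\zeta^-\in\operatorname{Im}M(1)$. This proves the claim.

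Since $\mathcal D$ has a constant interior point, the claim gives $\Delta>0$. Now let $\zeta$ and $p=M(1)w_0$ attain $\Delta$, and fix $\beta\in(1/\kappa,1)$. The windows of
$$z=\beta\big(\zeta+M[w_0f(\omega\,\cdot)]\big)$$
lie in $\operatorname{span}F$ and within $O(1/T)$ of $\beta F$. Hence they lie in $F$ for large $T$. Applying the claim to $\mathrm e_1^\top z$ gives $\Delta\ge\kappa\beta\Delta>\Delta$, a contradiction. ∎

### B. Explicit and Polyhedral Contracts

The Riccati contract differs from an LTI contract in two ways: it has a hidden signal, and its constraint is curved. Neither feature suffices alone.

**Theorem 5.** Suppose a follower $g$ has a chain contract that is explicit or polyhedral. Then
$$|g(x)|\le g(|x|)\qquad\text{for all }0<|x|<R.\tag{9}$$

Condition (9) is restrictive. If $R<\infty$, it forces $R$ to be a pole, so one of the slowest modes must be real and positive. It also forces $g>0$ on $(0,R)$, which excludes a step response that starts in the wrong direction.

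**Remark 2.** Using finitely many different contracts along the chain does not help. In a long chain one of them recurs, and it is then a chain contract for some power $g^N$. Condition (9) for $g^N$ implies (9) for $g$.

*Proof.* The polyhedral case is proved in the appendix. In both cases, the idea is to transport invariance from bounded signals to signals that grow like $r^{-k}$. Any obstacle to changing $r$ produces a smaller invariant structure, so a minimal structure meets no obstacle.

Let $n_h=0$. Identify a polynomial $a$ of degree at most $m$ with the functional $u\mapsto(au)(k)$ on the window at time $k$. Call a closed convex cone $\mathcal N\ne\{0\}$ of such polynomials *reproducing* if $a(1)>0$ for all non-zero $a\in\mathcal N$, and if for all $a\in\mathcal N$ and $N\ge1$ we can write
$$g^Na=\sum_{t\in\mathbb Z}x^ta_t,\qquad a_t\in\mathcal N,\qquad\sum_t\|a_t\|_1<\infty.\tag{10}$$

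*Step 1: a reproducing cone exists.* Let $b=\max K_0$, and let $\mathcal N$ be the normal cone of $K$ at the boundary point $b\mathbf 1$. By Lemma 1, $K$ has a constant interior point. Hence $a(1)>0$ on $\mathcal N\setminus\{0\}$.

The dual cone $\mathcal T$ of $\mathcal N$ is the closed cone generated by $b\mathbf 1-K$. Its interior contains $\mathbf 1$, and is the increasing union of the open sets $\lambda\operatorname{int}(b\mathbf 1-K)$ over $\lambda>0$. Let $u$ be a bounded signal with windows in $\mathcal T$, and let $\epsilon>0$. The windows of $u+\epsilon$ lie in a compact subset of $\operatorname{int}\mathcal T$, so $b-(u+\epsilon)/\lambda\in\mathcal D$ for large $\lambda$. Applying $g^N$ and letting $\epsilon\to0$ gives $(g^Nau)(0)\ge0$ for $a\in\mathcal N$.

Order the space of bounded sequences in $\mathbb R^{m+1}$ by membership in $\mathcal T$ at every time. The window sequences of signals form a subspace containing an interior point of the positive cone. By Krein's extension theorem [17, Section V.5], a positive functional on such a subspace extends positively to the whole space. Let $\Phi$ extend $u\mapsto(g^Nau)(0)$, and let $a_t$ be the restriction of $\Phi$ to sequences supported at time $-t$. Then $a_t\in\mathcal N$ and $\sum_ta_t(1)\le\Phi(\mathbf 1)$. As $\|a_t\|_1\le Ca_t(1)$ by compactness, testing on finitely supported $u$ gives (10).

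*Step 2: other radii.* Take a reproducing cone whose maximal degree is as small as possible. Let $I\subseteq(0,R)$ be the largest interval containing $1$ on which all its non-zero elements are positive. By compactness, $I$ is open.

Fix $r\in I$, $r\neq1$. Let $u_n(k)=r^{-k}$ on the half-line where $r^{-k}\le n$. Beyond this half-line, let the ratio $u_n(k-1)/u_n(k)$ move from $r$ to $1$ in $\ell$ equal steps and then stay at $1$. The signal $u_n$ is bounded, and $0<u_n(k)\le r^{-k}$. For large $\ell$, each of its windows is close, after scaling, to a window of $\rho^{-k}$ with $\rho$ between $1$ and $r$. So $a_tu_n\ge0$ for every $t$. Applying (10) to $u_n$ and using Fatou's lemma gives
$$\sum_tr^ta_t(r)\le\sum_s|(g^Na)_s|\,r^s<\infty .$$

By compactness there is $C_r$ such that $|a'(x)|\le C_ra'(r)$ for all $a'\in\mathcal N$ and $|x|=r$. Hence (10) converges absolutely on $|x|=r$, and
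$$|g(x)|^N|a(x)|\le C_r\sum_tr^ta_t(r)=C_r\,g(r)^Na(r).$$
Taking $N$-th roots proves (9) on $|x|=r$, first away from the zeros of $a$ and then by continuity.

*Step 3: $I=(0,R)$.* Suppose $I$ has an endpoint $r_1\in(0,R)$. Then $\mathcal N_1=\{a\in\mathcal N:a(r_1)=0\}$ is a non-zero cone. For $a\in\mathcal N_1$, let $r\to r_1$ in the identity $\sum_tr^ta_t(r)=g(r)^Na(r)$. The terms are non-negative, so every $a_t$ lies in $\mathcal N_1$. Dividing $\mathcal N_1$ by $(x-r_1)/(1-r_1)$ gives a reproducing cone of smaller degree, a contradiction. ∎

Condition (9) is close to being sufficient.

**Proposition 1.** If some power of a follower $g$ has non-negative coefficients, then $g$ has an explicit polyhedral chain contract. Such a power exists if all of the following hold:

- The inequality (9) is strict for $x\notin[0,R)$.
- The first two non-zero coefficients of $g$ are adjacent.
- $R$ is finite and is the only pole on $|x|=R$.

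For polynomials, De Angelis [11] proved the analogue of the second statement, with the last condition replaced by adjacency of the last two non-zero coefficients. We adapt the saddle-point argument to the presence of a pole.

*Proof.* Suppose $g^N$ has non-negative coefficients, so that $\|g^N\|_1=1$. Write $g=p/q$ in lowest terms, put $a_j=p^jq^{N-1-j}$, and let
$$\mathcal D=\{d:\ \|a_jd\|_\infty\le1,\ 0\le j<N\}.$$
The constraint for $j=0$ implies $|d|\le\|q^{1-N}\|_1$, so $\mathcal D$ is an explicit polyhedral window set. It contains a ball. It is invariant because $a_jg=a_{j+1}$ for $j<N-1$, and $a_{N-1}g=g^Na_0$.

For the second statement, remove the initial delay. Then $g_0,g_1>0$, and $g>0$ on $[0,R)$. Put $\psi(s)=\log g(e^s)$ and $v=\psi''(\log r)$. If $a\sigma^\nu$ is the first nonlinear Taylor term of $\psi(\log r+\sigma)$, then (9) gives $a\cos\nu\vartheta\le a\cos^\nu\vartheta$ for all $\vartheta$. Taking $\vartheta=\pi/\nu$ and $\vartheta=2\pi/\nu$ forces $a>0$ and $\nu=2$. So $v>0$, and $\psi'(\log r)$ increases from $0$ to $\infty$.

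There is a constant $C$ such that, for all $r\in(0,R)$ and $|\vartheta|\le\pi$,
$$\psi'(\log r)\le Cv,\qquad\frac{|g(re^{i\vartheta})|^2}{g(r)^2}\le\frac1{1+v\vartheta^2/C},$$
and $|\psi'''(\log r+i\vartheta)|\le Cv(1+\sqrt v)$ whenever $|\vartheta|(1+\sqrt v)\le1/C$. We check this in three ranges:

- Near $r=0$, use $\log(g/g_0)=(g_1/g_0)x+O(x^2)$, which gives $v\asymp r$.
- On compact ranges of $r$, use $v>0$ and the strictness of (9).
- Near $R$, write $g=(R-x)^{-j}\tilde g$, with $\tilde g$ analytic on the closed disc and $\tilde g(R)>0$. Then $v\asymp(R-r)^{-2}$. Combine $|\tilde g(re^{i\vartheta})/\tilde g(r)|^2\le1+O(\vartheta^2)$ with $|R-re^{i\vartheta}|^2=(R-r)^2+2Rr(1-\cos\vartheta)$.

Suppose that every $g^N$ has a negative coefficient, at index $t_N$. For fixed $t$, the coefficient of $x^t$ in $(g/g_0)^N$ is a polynomial in $N$ with positive leading coefficient. Hence $t_N\to\infty$. Choose $r$ with $N\psi'(\log r)=t_N$, so that $Nv\to\infty$. The coefficient is a positive multiple of
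$$\int_{|u|\le\pi\sqrt{Nv}}\Big(\frac{g(re^{i\vartheta})}{g(r)}\Big)^Ne^{-it_N\vartheta}\,du,\qquad\vartheta=\frac u{\sqrt{Nv}} .$$
The integrand tends to $e^{-u^2/2}$ and is dominated by $(1+u^2/2C)^{-1}$. The integral is therefore eventually positive, a contradiction. ∎

## V. Examples

### A. Leader-Follower Chains

Take the vehicle kinematics of [1], with time step $0.3\,$s and headway $t_h=2\,$s, and the control law
$$a_f=k_p(p_l-p_f-t_hv_f)+k_v(v_l-v_f).$$
Let $g$ map the leader's velocity to the follower's velocity. The gains of [1] are $k_p=5/3$ and $k_v=1/2$. They give $g=0.15x/(1-0.85x)$, whose impulse response is non-negative. The set $\{|d|\le1\}$ is then a chain contract.

The gentler gains $k_p=0.5$ and $k_v=0.2$ give
$$g=\frac{p}{q}=\frac{0.06x-0.015x^2}{1-1.64x+0.685x^2}.$$
With $e=|1-x|^2\in[0,4]$, on the unit circle we have
$$|p|^2=0.002025+0.0009e,\qquad |q|^2-|p|^2=0.0225e+0.685e^2 .$$
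Hence (1) holds with $c=0.24$, and the Riccati contract bounds the velocities in platoons of every length. Both poles are non-real, so (9) fails. This controller has no polyhedral chain contract and no explicit one, at any depth.

For a numerical instance of (5), take $g=0.5+0.55x-0.05x^2$, which violates (9) for large $|x|$. Its margin is $c=0.1475$. For $L=200$ we get $\delta<0.1$, and the second sum in (5) is below $0.14$. So every chain of these systems has peak gain below $5.33$, even with arbitrary saturations between the stages. Multiplying peak gains gives $1.1^N$.

### B. Formation Control

On a directed path, the formation controller of [1] gives $g=2x-x^2$ between successive agents. As $|g(-1)|=3$, no chain contract exists. This agrees with the advice in [1] to let the error tolerances vary along the graph.

### C. Discussion

Strictness in Theorem 4 matters even when all chains are bounded. The follower
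$$g=\tfrac1{16}(-1+4x+10x^2+4x^3-x^4)$$
satisfies $g(e^{i\omega})=e^{2i\omega}(1-\sin^4(\omega/2))$. By Thomée's theorem [9], $\sup_N\|g^N\|_1<\infty$. Its magnitude plot is flat to second order at zero, so Theorem 4 shows that it has no chain contract. Uniform boundedness of all chains is therefore strictly weaker than having a convex, finitely described proof of this kind.

## VI. Conclusions

For stable scalar systems with unit DC gain, and with gain different from one at all other frequencies, a chain contract exists exactly when the system is strictly string stable. One hidden signal and one LMI then suffice. Contracts that lack either hidden signals or curvature exist only under the much stronger condition (9).

The converse results concern scalar interfaces and compact convex constraints. They do not cover non-convex contracts or unbounded hidden signals. The boundary cases between Theorem 5 and Proposition 1 remain open, and condition (5) is only sufficient, so it need not give the smallest $L$. A natural next step is to treat coupled multivariable followers.

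## References

[1] M. Sharf, B. Besselink, and K. H. Johansson, "Verifying contracts for perturbed control systems using linear programming," arXiv:2111.01259, 2021.

[2] M. Sharf, B. Besselink, and K. H. Johansson, "Contract composition for dynamical control systems: Definition and verification using linear programming," arXiv:2211.01298, 2022.

[3] A. Benveniste et al., "Contracts for system design," *Found. Trends Electron. Des. Autom.*, vol. 12, 2018.

[4] P. Wolper and V. Lovinfosse, "Verifying properties of large sets of processes with network invariants," in *Automatic Verification Methods for Finite State Systems*, Springer, 1990.

[5] M. Abadi and L. Lamport, "The existence of refinement mappings," *Theoret. Comput. Sci.*, vol. 82, 1991.

[6] J. Ploeg, N. van de Wouw, and H. Nijmeijer, "$\mathcal L_p$ string stability of cascaded systems: Application to vehicle platooning," *IEEE Trans. Control Syst. Technol.*, vol. 22, 2014.

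[7] J. Monteil, M. Bouroche, and D. J. Leith, "$\mathcal L_2$ and $\mathcal L_\infty$ stability analysis of heterogeneous traffic with application to parameter optimisation for the control of automated vehicles," arXiv:1609.07382, 2016.

[8] I. Karafyllis, D. Theodosis, and M. Papageorgiou, "Sufficient conditions for string stability," arXiv:2511.08027, 2025.

[9] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, 1965.

[10] V. De Angelis, "Polynomial beta functions," *Ergodic Theory Dynam. Systems*, vol. 14, 1994.

[11] V. De Angelis, "Asymptotic expansions and positivity of coefficients for large powers of analytic functions," *Int. J. Math. Math. Sci.*, no. 16, 2003.

[12] M. Michelen and J. Sahasrabudhe, "A characterization of polynomials whose high powers have non-negative coefficients," arXiv:1910.06890, 2019.

[13] C. D. Ahlbrandt and A. C. Peterson, *Discrete Hamiltonian Systems*. Kluwer, 1996.

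[14] E. B. Davies, "Uniformly elliptic operators with measurable coefficients," *J. Funct. Anal.*, vol. 132, 1995.

[15] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory*. Springer, 1998.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] H. H. Schaefer, *Topological Vector Spaces*. Springer, 1971.

[18] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

## Appendix

We prove Theorem 5 for polyhedral contracts with any number of hidden signals. We work with the slack variables of the contract and with periodic signals.

For a subspace $V\subseteq\mathbb R(x)^n$, fix a polynomial basis matrix $M_V$ with a polynomial left inverse. Put $V(\xi)=\operatorname{Im}M_V(\xi)$, regarded as a real space when $\xi$ is real. This space depends continuously on $\xi$ and contains the value at $\xi$ of every polynomial vector in $V$. Also $V^\perp(\xi)=V(\xi)^\perp$ for the bilinear form $\lambda^\top s$.

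Evaluation commutes with images, kernels and intersections outside a finite set of points. For fixed $r>0$, such a set contains no point $r\omega$ with $\omega$ a root of unity of large prime order. This is the only reason for using prime periods.

Let $I_0\subseteq(0,R)$ be the largest interval containing $1$ on which $g>0$. For $r\in I_0$, put $g_r(x)=g(rx)/g(r)$, which is again a follower. Let $V_r$ be the space of periodic signals $M_V(rx)w$, and let $\tilde V_r$ be the subspace of those with zero mean. The substitution $x\mapsto rx$ lets us normalize any one radius to $1$.

**Definition 6.** A *frame* of size $n$ is a pair of subspaces $U\subset V\subseteq\mathbb R(x)^n$ with $\dim V=\dim U+1$.

A compact convex set $Q\subseteq\mathbb R^n_{\ge0}$ is *invariant at $r$ for period $T$* if the following holds. For all $v\in Q$ and $T$-periodic $s\in\tilde V_r$ with $v+s\ge0$, there are $v'\in Q$ and a $T$-periodic $s'\in g_rs+\tilde U_r$ with $v'+s'\ge0$.

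The frame is *active at $r$* if some $Q$ containing a positive vector is invariant at $r$ for all large prime periods.

Here $V$ describes the possible variations of the slacks, and $U$ describes those caused by the hidden signals alone.

**Lemma 5.** If $g$ has a polyhedral chain contract, then some frame is active at $1$.

*Proof.* Use the notation of Lemma 4. The face $F$ is a polytope with $0$ in its relative interior. So there is a polynomial matrix $A$ such that a signal with windows in $\operatorname{span}F$ has windows in $F$ exactly when $\mathbf 1+Az\ge0$.

As $F$ is bounded, $AM$ is injective. As $\mathcal D$ contains non-constant signals of every large prime period, $\mathrm e_1^\top M\ne0$. Hence $V=\operatorname{Im}(AM)$ and $U=AM\ker(\mathrm e_1^\top M)$ form a frame. Put $Q=\mathbf 1+A(1)K_0$, which contains $\mathbf 1$.

Let $T$ be a large prime. A pair with $v+s\ge0$ has the form $v=\mathbf 1+A(1)\zeta$, $s=AMw$, where $z=\zeta+Mw$ is a lift. Let $\zeta'+Mw'$ be a periodic lift of $g\,\mathrm e_1^\top z$. Then $\mathrm e_1^\top M(w'-gw)=0$. So $v'=\mathbf 1+A(1)\zeta'$ and $s'=AMw'$ are as required. ∎

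From now on, fix a frame $(U,V)$ of the smallest size $n$ among those that are active at some point of $I_0$.

**Lemma 6.** Let $r_i\to r\in I_0$. Suppose each $Q_i$ contains a positive vector and is invariant at $r_i$ for all periods. Put $q_{ij}=\max_{v\in Q_i}v_j$. Then the ratios $q_{ij}/q_{ij'}$ are bounded, and $(U,V)$ is active at $r$.

*Proof.* Pass to any subsequence along which all these ratios converge in $[0,\infty]$. Group the coordinates into blocks $J_1,\dots,J_b$ of comparable size, in decreasing order of magnitude. For $W\in\{U,V\}$, let $W^\ell$ consist of the $J_\ell$-parts of those vectors in $W$ that vanish on all later blocks. Since $\dim W=\sum_\ell\dim W^\ell$, some pair $(U^\ell,V^\ell)$ is a frame. We show that it is active at $r$. Minimality then forces $b=1$, which proves both claims.

Multiply each $Q_i$ by a positive scalar so that $q_{ij}$ has a finite positive limit for $j\in J_\ell$. Along a subsequence, the projections of $Q_i$ onto $J_\ell$ converge to a compact convex set $Q$. By convexity, $Q_i$ contains a vector $v_i^0$ whose $j$-th entry is at least $q_{ij}/n$ for all $j$. In particular, $Q$ contains a positive vector.

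Let $T$ be a large prime. Take $v\in Q$ and a $T$-periodic $s\in\tilde V^\ell_r$ with $v+s\ge0$. Choose a polynomial matrix $\hat M$ whose columns lie in $V$, vanish on the later blocks, and have $J_\ell$-parts spanning $V^\ell$. Then $s$ is the $J_\ell$-part of $\hat M(rx)w$ for some $w$ with zero mean. Put $s_i=\hat M(r_ix)w$, and choose $v_i\in Q_i$ whose $J_\ell$-parts tend to $v$. If $\beta_i\uparrow1$ slowly enough, then for large $i$,
$$\beta_iv_i+(1-\beta_i)v_i^0+\beta_is_i\ge0 .$$
Indeed, $v_i^0\to\infty$ on the earlier blocks, $v_i+s_i\ge-o(1)$ on $J_\ell$, and $s_i=0$ on the later blocks.

Invariance gives $v_i'\in Q_i$ and $s_i'=\beta_ig_{r_i}s_i+e_i$, with $e_i\in\tilde U_{r_i}$ and $v_i'+s_i'\ge0$. As $s_i'$ has zero mean, its $j$-th entry is bounded in magnitude by $Tq_{ij}$. So, along a subsequence, $e_i$ converges to some $e$ on $J_\ell$ and to zero on the later blocks.

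Let $U'$ be the projection of $U$ onto $J_\ell\cup\dots\cup J_b$. By continuity, $(e,0)\in\tilde U'_r$. Since $T$ is a large prime, this gives $e\in\tilde U^\ell_r$. In the limit, $v'+g_rs+e\ge0$ for some $v'\in Q$. ∎

In the next two proofs we normalize $r=1$. Fix $\eta\in U(1)^\perp\setminus V(1)^\perp$, and for $\alpha\in\mathbb R$ define
$$Q[\alpha]=\{v+p:\ v\in Q,\ \ p\in V(1),\ \ v\pm p\ge0,\ \ \eta^\top p=\alpha\}.$$

**Lemma 7.** If $Q$ contains a positive vector and is invariant at $1$ for all large prime periods, then $Q[\alpha]$ is invariant at $1$ for all periods.

*Proof.* Let $v$ and $p=M_V(1)w_0$ be as in the definition of $Q[\alpha]$. Let $s=M_Vw\in\tilde V_1$ have period $T_0$ and satisfy $v+p+s\ge0$.

For a large prime $T$, form the $T$-periodic signal equal to $w_0+w$ on $[0,T/2)$ and to $-w_0$ on $[T/2,T)$. Multiply it by a cutoff with values in $[0,1]$ that vanishes at the two junctions, has increments $O(T^{-1/2})$, and equals one at distance more than $\sqrt T$ from them. Subtract the mean, which is $o(1)$, and apply $M_V$. The resulting $s_T\in\tilde V_1$ satisfies $v+s_T\ge-o(1)$.

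Mix in a positive vector of $Q$ as in the previous proof. Invariance then gives $\beta_T\to1$, $v_T'\in Q$, and a $T$-periodic $w_T'$ with zero mean such that
$$v_T'+\beta_T\,gs_T+M_Uw_T'\ge0.\tag{11}$$
The signal $M_Uw_T'$ has zero mean and is uniformly bounded below. Its mean absolute value is therefore bounded. By the left inverse, so is that of $w_T'$. By the pigeonhole principle, within $\sqrt T$ of each junction there is a cut point such that $w_T'=O(\sqrt T)$ within distance $\deg M_U$ of it. The two cut points split a period into intervals $I^+$ and $I^-$, close to its first and second halves.

Define the averages
$$(\operatorname{av}^+u)(k)=\frac{2T_0}T\sum_{l\in I^+,\ l\equiv k\ (\mathrm{mod}\ T_0)}u(l),\qquad\operatorname{av}^-u=\frac2T\sum_{l\in I^-}u(l).$$
By the choice of cut points, both commute with $M_U$ on $w_T'$ up to $o(1)$. Along a subsequence, $v_T'\to v'\in Q$ and $\operatorname{av}^+w_T'\to\bar w+\tilde w$, with $\bar w$ constant and $\tilde w$ of zero mean. Since $w_T'$ has zero mean, $\operatorname{av}^-w_T'\to-\bar w$.

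Put $p'=p+M_U(1)\bar w$. Averaging (11) gives
$$v'+p'+gs+M_U\tilde w\ge0,\qquad v'-p'\ge0 .$$
Taking means gives $v'+p'\ge0$. As $\eta^\top p'=\alpha$, we conclude that $v'+p'\in Q[\alpha]$. ∎

**Lemma 8.** Suppose $(U,V)$ is active at $r\in I_0$. Then both $V(r)$ and $U(r)^\perp$ contain positive vectors. Moreover, for every period,
$$\text{if }s\in V_r\text{ and }s\ge0,\text{ then }g_rs+U_r\text{ contains a non-negative signal of that period.}\tag{12}$$

*Proof.* Let $Q$ witness that the frame is active, and let $\alpha^*>0$ be the largest $\alpha$ with $Q[\alpha]\ne\emptyset$. For $|\alpha|<\alpha^*$, the set $Q[\alpha]$ contains a positive vector. The maximum of each coordinate over $Q[\alpha]$ is concave and upper semicontinuous in $\alpha$, and hence continuous on $[-\alpha^*,\alpha^*]$. Letting $\alpha\to\pm\alpha^*$, Lemmas 6 and 7 show that each of $Q[\pm\alpha^*]$ either equals $\{0\}$ or contains a positive vector.

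These two sets consist of the vectors $v+p$ and $v-p$, respectively, over the pairs $(v,p)$ attaining $\alpha^*$. They are not both $\{0\}$, since $p\ne0$. If both contained positive vectors, averaging would give a pair with $v\pm p$ positive, and $p$ could be scaled up. So, after changing the sign of $\eta$ if necessary, $Q[-\alpha^*]=\{0\}$.

Every maximizing pair therefore has $v=p$, and one such pair $(p^*,p^*)$ is positive. If $U(1)$ contained a non-zero $e\ge0$, then $(p^*,p^*-\epsilon e)$ would be a maximizing pair with $v\ne p$. Stiemke's lemma [18] states that a subspace with no non-zero non-negative vector has a positive vector in its orthogonal complement. This proves the first claim.

Put $Q'=Q[\alpha^*]$. It contains $2p^*$ and lies in $\{v\in V(1):\eta^\top v=2\alpha^*\}$. Let $s\in V_1$ be non-negative with mean $\bar s$, scaled so that $\bar s\le4p^*$. Take $\alpha=\eta^\top\bar s-2\alpha^*$. The pair $(2p^*,\bar s-2p^*)$ shows that $\bar s\in Q'[\alpha]$. Also $Q'[\alpha]\subseteq\bar s+U(1)$. Invariance of $Q'[\alpha]$, given by Lemma 7, now yields (12). ∎

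**Lemma 9.** Let $I\subseteq I_0$ be an open interval on which $V(r)$ and $U(r)^\perp$ contain positive vectors. If (12) holds at one point $r_0\in I$, then it holds throughout $I$.

*Proof.* By Farkas' lemma, (12) is equivalent to
$$\sum_{k\bmod T}\lambda(-k)^\top(g_rs)(k)\ge0\tag{13}$$
for all $T$ and all non-negative $T$-periodic $s\in V_r$ and $\lambda\in(U^\perp)_r$.

Normalize the target radius to $1$. By adding small positive constants, it suffices to treat positive $s=M_Vw$ and positive $\lambda$. Choose $[\rho_-,\rho_+]\subset I$ containing $1$ and $r_0$ in its interior. A partition of unity gives a continuous function $w^\circ$ on this interval with $M_V(\rho)w^\circ(\rho)$ positive.

For a positive integer $D$, define $w_D=w$ on $[-DT,DT]$. Moving outwards on each side, first interpolate slowly from $w$ to the constant $w^\circ(1)$. Then continue as $w^\circ(\rho_k)u(k)$, where $u$ starts at $1$ and $u(k-1)/u(k)=\rho_k$. Here $\rho_k$ moves slowly from $1$ to $\rho_+$ on the right and to $\rho_-$ on the left, and then stays constant.

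If the changes are slow enough, $s_D=M_Vw_D$ is non-negative. Its tails do not depend on $D$, apart from a shift. Moreover, $\sum_k|w_D(k)|\rho^k<\infty$ for $\rho_-<\rho<\rho_+$. Construct $\lambda_D$ from $\lambda$ in the same way.

For any $T'$, the $T'$-periodizations of $r_0^ks_D(k)$ and $r_0^k\lambda_D(k)$ are non-negative elements of $V_{r_0}$ and $(U^\perp)_{r_0}$. Apply (13) at $r_0$ to them and let $T'\to\infty$. The weights cancel, and we get
$$\sum_{k\in\mathbb Z}\lambda_D(-k)^\top(gs_D)(k)\ge0 .$$
This sum equals $2D$ times the left-hand side of (13) at radius $1$, plus $O(1)$. Letting $D\to\infty$ completes the proof. ∎

*Proof of Theorem 5 for polyhedral contracts.* Let $(U,V)$ be active at $r_0$. By Lemma 8, there is a largest interval $I\subseteq I_0$ containing $r_0$ on which $V(r)$ and $U(r)^\perp$ contain positive vectors. It is open, and (12) holds on it by Lemmas 8 and 9.

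For $r\in I$, pick positive vectors $p\in V(r)$ and $\eta\in U(r)^\perp$. The set
$$Q_r=\{v\in V(r):\ v\ge0,\ \eta^\top v=\eta^\top p\}$$
is compact and contains $p$. By (12), it is invariant at $r$ for all periods. If $I$ had an endpoint in $I_0$, the frame would be active there by Lemma 6. Lemma 8 would then place that endpoint in the open interval $I$. Hence $I=I_0$.

Now let $r\in I_0$, and let $\omega$ be a non-real root of unity. Choose $\hat s\in V(r\omega)\setminus U(r\omega)$ so small that $s(k)=\operatorname{Re}(\hat s\,\omega^{-k})$ satisfies $p+s\ge0$. Iterating the invariance of $Q_r$ shows that each coset $g_r^Ns+\tilde U_r$ contains a signal bounded independently of $N$. Therefore $g_r(\omega)^N\hat s$ is bounded modulo $U(r\omega)$, and so $|g(r\omega)|\le g(r)$.

These roots of unity are dense in the circle, so $g(r)=\max_{|x|=r}|g(x)|$ for all $r\in I_0$. This maximum cannot tend to zero at a positive radius. Hence $I_0=(0,R)$, and (9) follows. ∎
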